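# Correlation of Separately Denoised Curves: Minimax Theory and Application

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*A popular way to estimate the correlation between two noisy curves is to denoise each curve and then correlate the estimates. This paper finds how accurate that recipe can be when the denoisers are arbitrary. The curves have $L_2$-norms at least one and are observed in independent Gaussian white noises of variance $1/n$. Over a Besov class of order $\alpha>\max(0,1/p-1/2)$, the smallest attainable worst-case bias has order $n^{-2\alpha/(2\alpha+1)}$. Its exact asymptotic value is found for Sobolev classes and for Besov classes with $p=2\le q$. For $\alpha<1/2$ this value is also the recipe's exact minimax mean absolute error. If the curves have orders $\alpha\ge\beta$ and $p\ge2$, the recipe loses a power of $n$ against joint estimation exactly when $\alpha+\beta<1$ and $\alpha<3\beta$. In this region, for $\beta<\alpha$, adaptation to the order of the second curve costs a further power of $n$. Consequences for local Besov spaces and for counting activated pairs of voxels in fMRI are presented.*

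**Keywords:** Adaptation, Attenuation, Besov space, Maximal correlation, Sharp minimax.

## 1. Introduction

Suppose that two curves $f_1$ and $f_2$ on $[0,1]$ are observed via their noisy wavelet coefficients
$$y_{ik}=\theta_{ik}+n^{-1/2}z_{ik},\qquad i=1,2,\quad k=1,2,\dots \tag{1.1}$$
Here $\theta_{ik}=\langle f_i,\psi_k\rangle$ and the $z_{ik}$ are independent standard normal variables. This is the usual idealization of two regressions with $n$ equispaced observations and unit noise variance. The orthonormal basis is enumerated so that the first $d=2^{j_0}\ge4$ elements are scaling functions, and level $j\ge j_0$ occupies the indices $2^j<k\le2^{j+1}$. Set $Y_i:=(y_{ik})_{k\ge1}$. The problem is to estimate
$$\rho=\rho(f_1,f_2):=\frac{\langle f_1,f_2\rangle}{\|f_1\|\,\|f_2\|}, \tag{1.2}$$
where $\|\cdot\|$ is the $L_2$-norm and $0/0:=0$. Pearson's coefficient is (1.2) for centered curves. Centering only deletes one scaling coordinate, and nothing below changes as long as four remain.

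For $1\le p,q\le\infty$ define the Besov seminorm, with the usual changes for infinite indices,
$$|f|:=\Big(\sum_{j\ge j_0}\nu_j^q(f)\Big)^{1/q},\qquad \nu_j(f):=2^{j(\alpha+1/2-1/p)}\Big(\sum_{2^j<k\le2^{j+1}}|\theta_k|^p\Big)^{1/p}. \tag{1.3}$$
A correlation makes sense only for curves separated from zero, so we consider the classes
$$\mathcal F^\alpha:=\{f:\ \|f\|\ge1,\ |f|\le Q\}. \tag{1.4}$$
Throughout, $Q>0$ is fixed and $s:=2\alpha+1$.

Efromovich and Smirnova (2014) proposed a wavelet estimator and studied its mean integrated squared error (MISE) over global and local Besov spaces. In their fMRI application they measured the connection between two voxels by
$$\hat\rho:=\rho(\hat f_1,\hat f_2),\qquad \hat f_i\text{ is computed from }Y_i\text{ alone}, \tag{1.5}$$
and counted the pairs of voxels with a large $\hat\rho$. The recipe is attractive because each voxel is processed once, and with a common denoiser the outcome is a genuine correlation matrix. Their theory concerns the curves rather than (1.5), and this suggests the following question. If the denoisers may be designed solely for the sake of (1.5), how accurate can the recipe be?

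Let us recall what is known. Attenuation of a correlation by noise, and its correction, go back to Spearman (1904). The corrected estimator relies on estimates of quadratic functionals. For these, smoothness $1/4$ is the boundary of root-$n$ estimation (Bickel and Ritov 1988, Donoho and Nussbaum 1990), and adaptation costs only a logarithm (Efromovich and Low 1996). Bickel and Ritov (2003) ask when a rate-optimal curve estimator can be plugged into functionals. The closest work we know is McGrath and Mukherjee (2022), which concerns an inner-product functional. They show that separately computed wavelet projections can attain the minimax rate, and that at low smoothness these projections must be undersmoothed.

We obtain lower bounds for all denoisers, linear or not, with no requirement on their MISE. The conclusion differs from that for an inner product, because undersmoothing does not rescue the correlation. A denoiser that retains fine detail also retains noise, the noise inflates $\|\hat f_i\|$, and (1.5) cannot subtract it. As a result, for curves of equal smoothness the root-$n$ boundary moves from $1/4$ to $1/2$. The unavoidable bias has an exact constant, in the spirit of Pinsker (1980).

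Section 2 presents the theory, Section 3 applies it to counting activated pairs, and Section 4 contains the proofs.

## 2. Minimax Theory

Let $\mathcal D$ be the set of all estimators (1.5). The two denoisers may differ, may depend on the function classes, and may use their own independent randomization. Fix $\rho_0\in(0,1]$ and define the maximal bias and the maximal risk
$$B(\hat\rho;\mathcal F,\mathcal G):=\sup|E\hat\rho-\rho|,\qquad R(\hat\rho;\mathcal F,\mathcal G):=\sup E|\hat\rho-\rho|. \tag{2.1}$$
Both suprema are over $f_1\in\mathcal F$ and $f_2\in\mathcal G$ with $|\rho|\le\rho_0$. A small $\rho_0$ shows that the results are not caused by correlations near $\pm1$. Denote the infima of (2.1) over $\mathcal D$ by $B_n^*(\mathcal F,\mathcal G)$ and $R_n^*(\mathcal F,\mathcal G)$. Below, $c$ and $C$ are positive constants that do not depend on $n$.

We begin with the sharp result. Let $\mathcal F$ be the class (1.4), where now
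$$\nu_j^2(f):=\sum_{2^j<k\le2^{j+1}}c_k^2\theta_k^2,\qquad c_k\asymp k^\alpha,\qquad 2\le q\le\infty. \tag{2.2}$$
The choice $c_k=2^{j\alpha}$ gives the Besov class with $p=2$. The choice $c_k=k^\alpha$, $q=2$ gives the Sobolev class. Set
$$\delta_n:=\sup_{0\le\kappa\le\rho_0}\ \sup_{|f|\le Q}\ \sum_{k>d}\min\{\kappa/n,\ (1-\kappa)\theta_k^2\}. \tag{2.3}$$

**Theorem 2.1** (Exact Constant). *Consider model (1.1) and the class $\mathcal F$ defined by (2.2) with $\alpha>0$. Then $\delta_n\asymp n^{-2\alpha/s}$ and*
$$B_n^*(\mathcal F,\mathcal F)=(1+o(1))\,\delta_n. \tag{2.4}$$
*The bound is attained by one linear filter applied to both curves. If $\alpha<1/2$, the same statements hold for $R_n^*(\mathcal F,\mathcal F)$. For the Sobolev class,*
$$\delta_n=(1+o(1))\,[sQ^2(1-\kappa_*)]^{1/s}(\kappa_*/n)^{2\alpha/s},\qquad \kappa_*:=\min\Big\{\rho_0,\frac{2\alpha}{2\alpha+1}\Big\}, \tag{2.5}$$
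*and an optimal denoiser is $\hat f_i=\sum_kw_ky_{ik}\psi_k$ with*
$$w_k=\big(1-(k/K)^{2\alpha}\big)_+^{1/2}\ \ (k>d),\qquad w_k=1\ \ (k\le d),\qquad K=[sQ^2n(1-\kappa_*)/\kappa_*]^{1/s}. \tag{2.6}$$

Let us comment on this result. The constant has an elbow: once $\rho_0\ge2\alpha/(2\alpha+1)$, admitting larger correlations costs nothing more. In that range $\delta_n$ is asymptotically $s^{-1/s}(1+1/s)^{2\alpha/s}$ times Pinsker's minimax MISE, and the factor equals $\sqrt3/2$ at $\alpha=1/2$. The filter (2.6) differs from Pinsker's $(1-(k/K)^\alpha)_+$, and the least favorable prior has equal variances. Square-root weights are familiar from the variance-matching shrinkage of Louis (1984).

The rate is the same across the Besov scale.

**Theorem 2.2** (Besov Classes). *Consider model (1.1) and the class (1.3)–(1.4) with $1\le p,q\le\infty$ and $\alpha>\max(0,1/p-1/2)$. Then*
$$B_n^*(\mathcal F^\alpha,\mathcal F^\alpha)\asymp n^{-2\alpha/s},\qquad R_n^*(\mathcal F^\alpha,\mathcal F^\alpha)\asymp n^{-1/2}+n^{-2\alpha/s}. \tag{2.7}$$

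Now let the curves have different smoothness. Write $P_K$ for the projection on the first $K$ coordinates. Our benchmark, which is not of the form (1.5), is Spearman's corrected estimator
$$\tilde\rho:=\frac{\langle P_MY_1,P_MY_2\rangle}{\prod_{i=1}^2(\|P_MY_i\|^2-M/n)_+^{1/2}}, \tag{2.8}$$
truncated to $[-1,1]$ and set to zero if the denominator vanishes.

Within $\mathcal D$ we use a denoiser that replaces the discarded detail by artificial noise of the same energy. For dyadic $K\le M\le n^2$ set
$$\hat f_i:=P_KY_i+(\hat T_i)_+^{1/2}\zeta_i,\qquad \hat T_i:=\|(P_M-P_K)Y_i\|^2-(M-K)/n. \tag{2.9}$$
Here $\zeta_i$ has unit norm, and its coefficients are independent random signs of equal size on the first level with $2^j\ge n^2$.

**Theorem 2.3** (Unequal Smoothness). *Consider model (1.1) and the classes (1.3)–(1.4) of orders $\alpha\ge\beta>0$, with common $Q$, $2\le p\le\infty$ and $1\le q\le\infty$. Then*
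$$R_n^*(\mathcal F^\alpha,\mathcal F^\beta)\asymp n^{-1/2}+n^{-4\beta/(4\beta+1)}+n^{-(\alpha+\beta)/(\alpha+\beta+1)}, \tag{2.10}$$
*and this rate is attained by (2.9). The minimax risk over all estimators has order $n^{-1/2}+n^{-4\beta/(4\beta+1)}$ and is attained by (2.8).*

Thus the recipe loses a power of $n$ exactly when $\alpha+\beta<1$ and $\alpha<3\beta$. For $\alpha=\beta=1/4$ its best rate is $n^{-1/3}$, while (2.8) attains $n^{-1/2}$.

The optimal $K$ in (2.9) depends on the smoothness of the partner curve, which a denoiser never sees. The next result shows that this difficulty cannot be avoided.

**Theorem 2.4** (Adaptation). *Let the assumptions of Theorem 2.3 hold.*

*(i) For all large $n$, every $\hat\rho\in\mathcal D$ satisfies*
$$B(\hat\rho;\mathcal F^\alpha,\mathcal F^\beta)\ge c\,[\,n\,B(\hat\rho;\mathcal F^\alpha,\mathcal F^\alpha)\,]^{-(\alpha+\beta)}. \tag{2.11}$$

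*(ii) Let $\alpha\ge1/2$, $\beta\ge1/4$ and $\alpha+\beta<1$. Among estimators in $\mathcal D$ with risk $O(n^{-1/2})$ on $\mathcal F^\alpha\times\mathcal F^\alpha$, the best rate on $\mathcal F^\alpha\times\mathcal F^\beta$ is $n^{-(\alpha+\beta)/2}$.*

*(iii) Use (2.9) with $K\asymp n^{1/2}/\log n$ and $M\asymp n/\log n$. If $\alpha+\beta>1$ and $\beta>1/4$, then for each fixed pair in $\mathcal F^\alpha\times\mathcal F^\beta$ the law of $n^{1/2}(\hat\rho-\rho)$ tends to the centered normal law with the efficient variance $(1-\rho^2)(\|f_1\|^{-2}+\|f_2\|^{-2})$.*

Suppose that $\beta<\alpha<3\beta$ and $\alpha+\beta<1$. By (2.7) and (2.11), an estimator that is rate optimal in $\mathcal D$ for two curves of order $\alpha$ has bias at least $cn^{-(\alpha+\beta)\max(1/2,1/s)}$ on $\mathcal F^\alpha\times\mathcal F^\beta$. This exceeds (2.10) by a power of $n$. In case (ii), by contrast, the single estimator (2.8) with $M=n$ has the rate $n^{-1/2}$ in both problems.

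Finally, we turn to the local Besov space of Efromovich and Smirnova (2014). Let $q<\infty$, fix a pivot $f_0$, and let $\lambda_n$ satisfy
$$n\lambda_n\to\infty,\qquad \lambda_n^{q/2}\le\sum_{j>J_n}\nu_j^q(f_0),\qquad J_n:=s^{-1}\log_2(n\lambda_n). \tag{2.12}$$
Then $\lambda_n\to0$. That paper takes the largest such sequence, but we need only (2.12). The local space $\mathcal B_n$ consists of all $f$ with $|f|\le|f_0|$ that share with $f_0$ the scaling coefficients and the levels $j\le J_n$.

**Theorem 2.5** (Local Besov Space). *Let the assumptions of Theorem 2.2 hold with $q<\infty$ and $\rho_0=1$. Suppose that $\|f_0\|>1$, $|f_0|<Q$ and (2.12) holds. Then, for all large $n$, every $\hat\rho\in\mathcal D$, even one that knows the pivot, satisfies*
$$B(\hat\rho;\mathcal B_n,\mathcal B_n)\ge c\lambda_n^{1/s}n^{-2\alpha/s}. \tag{2.13}$$
*Further, if the MISE of $\hat f_1$ is $O(\lambda_n^{1/s}n^{-2\alpha/s})$ uniformly over $\mathcal B_n$, then for any $\hat f_2$*
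$$B(\hat\rho;\mathcal F^\alpha,\mathcal F^\alpha)\ge c\lambda_n^{(1-2\alpha)/(2s)}n^{-2\alpha/s}. \tag{2.14}$$

The MISE condition is the local rate of that paper, where it is combined with the global minimax rate at no cost. For $\alpha>1/2$ the first factor in (2.14) tends to infinity. Hence attaining the local MISE rate at even one pivot rules out the globally optimal order of bias for the correlation.

## 3. Application: Activated Pairs of Voxels

Let each hemisphere contain $N$ voxels, with curves $f_{1u}$ and $f_{2v}$ observed as in (1.1) with independent noises. The fraction of pairs activated at threshold $x$ is
$$A(x):=N^{-2}\,\#\{(u,v):\ \rho(f_{1u},f_{2v})>x\}.$$
Let $\hat A(x)$ be the same fraction for the denoised curves, with one denoiser for each hemisphere. One might hope that errors average out when there are many pairs.

**Corollary 3.1** (Counting Activated Pairs). *Let the assumptions of Theorem 2.1 hold. Then, uniformly in $N\ge1$,*
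$$\inf\ \sup\ E\int_{-1}^1|\hat A(x)-A(x)|\,dx\ \ge\ (1+o(1))\,\delta_n,$$
*with asymptotic equality if $\alpha<1/2$. The infimum is over the denoisers. The supremum is over curves in $\mathcal F$ whose cross-correlations are at most $\rho_0$ in absolute value.*

We conclude that adding voxels does not remove the error caused by denoising first. For $\alpha<1/2$, counting with (2.8) is more accurate by a power of $n$. For $\alpha>1/2$, the range of the upper bound in Efromovich and Smirnova (2014), their recipe with a suitable denoiser is rate optimal for a single pair, but the floor $\delta_n$ for the counts remains. The corollary does not cover methods that pool voxels while denoising.

## 4. Proofs

All bounds below are for sufficiently large $n$.

The lower bounds hold for every estimator $\hat\rho=\langle\Phi(Y_1),\Psi(Y_2)\rangle$, where $\Phi$ and $\Psi$ are measurable maps into the unit ball of a separable Hilbert space. For (1.5) take $\Phi=\hat f_1/\|\hat f_1\|$ and $\Psi=\hat f_2/\|\hat f_2\|$. Any randomization is averaged out, which does not change the bias. The idea is to find a linear inequality that such inner products obey and the true correlations violate. It is borrowed from the bounds of Cirel'son (1980) on quantum correlations.

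We need a fact about maximal correlation. Let $(\xi_k,U_k)$ be finitely many independent pairs, each with maximal correlation at most $r$. Then
$$E\|E\{F(U)\mid\xi\}\|^2\le r^2E\|F(U)\|^2 \tag{4.1}$$
for every centered square-integrable $F$ (Witsenhausen 1975). The Hilbert-valued case follows coordinatewise. We use $U=a\xi+n^{-1/2}z$ in two cases:

- If $\xi$ is standard normal, then $r^2=na^2/(1+na^2)$ (Gebelein 1941).
- If $\xi$ is a random sign, then $E(\xi\mid U)=\tanh(naU)$. Hence $r^2=E\tanh^2(naU)\le2na^2$ whenever $na^2\le1$.

Let $I\subset\{k>d\}$ be finite, let $\xi_k$, $k\in I$, be independent and symmetric, and set $h_i:=\sum_{k\in I}a_{ik}\xi_k\psi_k$. Let $r_i$ be the constant in (4.1) for the amplitudes $a_{ik}$. Our priors have the form
$$f_1=g_1+h_1,\qquad f_2=g_2+\epsilon'h_2. \tag{4.2}$$
Here $\epsilon'$ is a random sign, and $\xi$, $\epsilon'$ and the triple $(g_1,g_2,\epsilon)$ are independent. The triple is of one of two types.

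- **Type A.** $g_1=g_2=g$ is a fixed nonzero curve with zero coefficients on $I$, and $\epsilon=t=1$.
- **Type B.** $t\in(0,1)$ is fixed, and $g_1$ is uniform on the unit sphere of the span of $\psi_1,\dots,\psi_4$. Further, $\epsilon$ is an independent random sign, and $g_2$ is uniform on the part of that sphere where $\langle g_1,g_2\rangle=\epsilon t$.

In both cases $G:=\|g_i\|$ is constant and $\rho(g_1,g_2)=\epsilon t$.

Let $\bar y$ be $y$ with the coordinates in $I$ negated. Set $\Phi_\pm(y):=[\Phi(y)\pm\Phi(\bar y)]/2$ and $\|\Phi_\pm\|_*^2:=E\|\Phi_\pm(Y_1)\|^2$, where the expectation includes the prior. Define $\Psi_\pm$ similarly. The parallelogram law gives $\|\Phi_+\|_*^2+\|\Phi_-\|_*^2\le1$, and the same for $\Psi$.

**Lemma 4.1.** *Under the prior (4.2),*
$$E\{\epsilon\hat\rho\}\le t\,\|\Phi_+\|_*\|\Psi_+\|_*,\qquad E\{\epsilon'\hat\rho\}\le r_1r_2\,\|\Phi_-\|_*\|\Psi_-\|_*. \tag{4.3}$$

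*Proof.* Let $Y_2^\circ$ be an observation of $g_2+h_2$. We may take $Y_2=Y_2^\circ$ if $\epsilon'=1$ and $Y_2=\bar Y_2^\circ$ otherwise. Then $\Psi(Y_2)=\Psi_+(Y_2^\circ)+\epsilon'\Psi_-(Y_2^\circ)$. The law of $(Y_1,Y_2^\circ,\epsilon)$ is unchanged when both observations are negated on $I$, so terms of mixed parity have mean zero. Therefore
$$E\{\epsilon\hat\rho\}=E\{\epsilon\langle\Phi_+(Y_1),\Psi_+(Y_2^\circ)\rangle\},\qquad E\{\epsilon'\hat\rho\}=E\langle\Phi_-(Y_1),\Psi_-(Y_2^\circ)\rangle.$$

For the second bound, condition on the data outside $I$. Then $\Phi_-$ and $\Psi_-$ are centered, and they are independent given $\xi$. Now apply (4.1) and the Cauchy–Schwarz inequality.

For Type A the first bound is the Cauchy–Schwarz inequality. For Type B condition on $\xi$ and the noises, so that $\Phi_+$ is a function of $g_1$ and $\Psi_+$ is a function of $g_2$. Let $S_t$ be the operator on $L_2(\mathbb S^3)$ that averages over the points having inner product $t=\cos\varphi$ with a given point. By the Funk–Hecke formula, $S_t$ multiplies spherical harmonics of degree $l$ by
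$$\frac{\sin((l+1)\varphi)}{(l+1)\sin\varphi}.$$
The operator $(S_t-S_{-t})/2$ annihilates even degrees and has this eigenvalue for odd degrees. For $l=2m-1$ we have $|\sin2m\varphi|\le m|\sin2\varphi|$, so the eigenvalue is at most $t$ in absolute value. Thus the operator has norm at most $t$, and the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.2.** *(a) Let $h_1=h_2=h$ and $r_1^2\le\kappa$, where $0<\kappa\le1$. Suppose that, outside an event of probability $P$ determined by $\xi$, the absolute bias of $\hat\rho$ at the pair (4.2) is at most $b$. Then*
$$b+2P\ge(1-\kappa)\min(1,t/\kappa)\,H,\qquad H:=E\frac{\|h\|^2}{G^2+\|h\|^2}. \tag{4.4}$$

*(b) Let the $\xi_k$ be signs, $|I|=K$ and $a_{ik}=a_i$. Assume that $0<a_1\le a_2$, $na_1^2\le1$ and $H_i:=Ka_i^2/G^2\le1$. If the absolute bias at all pairs (4.2) is at most $b$, then*
$$\|\Phi_-\|_*^2\le2(H_2+b/t). \tag{4.5}$$
*Furthermore,*
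$$\|\Phi_-\|_*^2<K/(80nG^2)\quad\text{implies}\quad b>t(H_1H_2)^{1/2}/4. \tag{4.6}$$

*Proof.* (a) Set $W:=\epsilon/t+\epsilon'/\kappa$. By (4.3) and the Cauchy–Schwarz inequality, $E\{W\hat\rho\}\le1$. On the other hand,
$$\rho=\frac{\epsilon tG^2+\epsilon'\|h\|^2}{G^2+\|h\|^2},$$
so $E\{W\rho\}=1+H(1-\kappa)/\kappa$. The variable $W$ is independent of $\xi$, and $E|W|=\max(1/t,1/\kappa)$. Hence $E\{W(\rho-\hat\rho)\}\le(b+2P)\max(1/t,1/\kappa)$, and (4.4) follows.

(b) Here
$$\rho=\frac{\epsilon t+\epsilon'(H_1H_2)^{1/2}}{[(1+H_1)(1+H_2)]^{1/2}}.$$
The first bound in (4.3) gives $\|\Phi_+\|_*\|\Psi_+\|_*\ge1-H_2-b/t$. Since $\|\Phi_-\|_*^2\le2(1-\|\Phi_+\|_*)$, this proves (4.5) and the same bound for $\Psi_-$.

Suppose that $b\le t(H_1H_2)^{1/2}/4$. Then $\|\Psi_-\|_*^2\le5H_2/2$ and $E\{\epsilon'\hat\rho\}\ge(H_1H_2)^{1/2}/4$. The second bound in (4.3), with $r_1^2\le2na_1^2$ and $r_2\le1$, yields
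$$H_1H_2/16\le5na_1^2H_2\|\Phi_-\|_*^2.$$
This is the inequality $\|\Phi_-\|_*^2\ge K/(80nG^2)$, and (4.6) follows. ∎

For the upper bounds set
$$X_0:=\frac{\langle\hat f_1,\hat f_2\rangle}{\|f_1\|\|f_2\|}-\rho,\qquad X_i:=\frac{\|\hat f_i\|^2}{\|f_i\|^2}-1,\quad i=1,2.$$
Then
$$|\hat\rho-\rho|\le C\sum_{i=0}^2|X_i|,\qquad \big|\hat\rho-\rho-X_0+\rho(X_1+X_2)/2\big|\le C\sum_{i=0}^2X_i^2. \tag{4.7}$$
Indeed, this is Taylor's formula if $\max|X_i|\le1/2$, and it follows from $|\hat\rho|\le1$ otherwise.

*Proof of Theorem 2.1.* For $|f|\le Q$ we have $\sum_{k>\max(m,d)}\theta_k^2\le Cm^{-2\alpha}$. Hence, for every $m\ge1$, the sum in (2.3) is at most
$$m/n+C(1-\kappa)m^{-2\alpha}. \tag{4.8}$$
This gives $\delta_n\le Cn^{-2\alpha/s}$. The reverse inequality follows by taking $\kappa=\rho_0/2$ and equal coefficients on one level with $2^j\asymp n^{1/s}$.

We now prove the lower bound. Fix $\gamma\in(0,1/2)$, and choose $\kappa$ and $f$ for which the sum in (2.3) is at least $(1-\gamma)\delta_n$. By (4.8), with $m$ a small multiple of $n^{1/s}$, we have $1-\kappa\ge c$. Next take $m=\lceil Ln^{1/s}\rceil$, with $L$ so large that the terms with $k>m$ contribute at most $\gamma\delta_n$.

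Use a prior of Type B with $t=(1-\gamma)\rho_0$, standard normal $\xi_k$, and
$$h_1=h_2=h=\sum_{d<k\le m}a_k\xi_k\psi_k,\qquad a_k^2:=(1-\gamma)\min\Big\{\theta_k^2,\frac{\kappa}{n(1-\kappa)}\Big\}.$$
Then $r_1^2\le\kappa$ and $t/\kappa\ge1-\gamma$. The sum $S:=\sum a_k^2$ satisfies $S\le C\delta_n$ and $(1-\kappa)S\ge(1-\gamma)(1-2\gamma)\delta_n$.

The pair (4.2) is admissible in (2.1) if $\|h\|^2\le\gamma\rho_0$ and $|h|\le Q$. Since $E\|h\|^4\le3S^2$, the first condition fails with probability $O(\delta_n^2)$. The same moment bound gives $H\ge S-3S^2$.

For the second condition, note that $E\nu_j(h)\le(1-\gamma)^{1/2}\nu_j(f)$. Also $\nu_j(h)$ is a Lipschitz function of $\xi$ with constant at most $Cm^\alpha n^{-1/2}\le Cn^{-1/(2s)}$. Only $O(\log n)$ levels are present. By Gaussian concentration, outside an event of probability $C(\log n)\exp(-cn^{1/(2s)})$, no $\nu_j(h)$ exceeds its mean by more than $n^{-1/(4s)}$. In that case $|h|\le Q$.

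Thus $P=o(\delta_n)$, and (4.4) gives
$$B_n^*\ge(1-\gamma)^2(1-2\gamma)(1+o(1))\,\delta_n.$$
Let $\gamma\to0$, and note that $R_n^*\ge B_n^*$.

For the upper bound consider $\hat f_i=\sum_ku_k^{1/2}y_{ik}\psi_k$, with $0\le u_k\le1$ and $u_k=1$ for $k\le d$. Set
$$V:=n^{-1}\sum_ku_k,\qquad D:=\sup_{|f|\le Q}\sum_k(1-u_k)\theta_k^2.$$
Take $u_k=0$ for $k>m$, where $m>d$ is now so large that $\sum_{k>m}\theta_k^2\le1/n$ on $\mathcal F$. Because $q\ge2$, the vectors $(\kappa,((1-\kappa)\theta_k^2)_{d<k\le m})$ with $0\le\kappa\le\rho_0$ and $|f|\le Q$ form a compact convex set. This is the quadratic convexity of Donoho, Liu and MacGibbon (1990). The function
$$\sum_{d<k\le m}\big[\kappa u_k/n+(1-u_k)(1-\kappa)\theta_k^2\big]$$
is affine in such a vector and affine in $u$. Its minimum over $u$ is at most $\delta_n$. The minimax theorem therefore gives a filter with
$$\max_{0\le\kappa\le\rho_0}[\kappa V+(1-\kappa)D]\le\delta_n+(d+1)/n. \tag{4.9}$$
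We may assume that $V\ge D$. Otherwise increase $u_1,\dots,u_m$ continuously toward one until $V=D$. This does not increase $D$, so it preserves (4.9).

Set $D_i:=\sum_k(1-u_k)\theta_{ik}^2/\|f_i\|^2\le D/\|f_i\|^2$. Then
$$|EX_0|\le(D_1+D_2)/2,\qquad EX_i=V/\|f_i\|^2-D_i\ge0.$$
Consequently
$$\big|E\{X_0-\rho(X_1+X_2)/2\}\big|\le\frac12\sum_{i=1}^2\Big[(1-\rho_0)D_i+\frac{\rho_0V}{\|f_i\|^2}\Big]\le(1-\rho_0)D+\rho_0V.$$
Also $V\le C\delta_n$, and each $X_i$ has variance at most $(4+2V)/n$. Now (4.7) and (4.9) yield
$$B\le\delta_n+C(\delta_n^2+n^{-1}),\qquad R\le\delta_n+C(\delta_n^2+n^{-1/2}).$$
This proves (2.4), and also the assertion about the risk when $\alpha<1/2$.

It remains to treat the Sobolev class. For $0<\kappa<1$, the inner supremum in (2.3) is attained by setting $\theta_k^2=\kappa/(n(1-\kappa))$ on the lowest coordinates until the constraint is exhausted. The number of such coordinates is $[sQ^2n(1-\kappa)/\kappa]^{1/s}+O(1)$, and each contributes $\kappa/n$. Maximizing $(1-\kappa)\kappa^{2\alpha}$ over $\kappa\le\rho_0$ gives (2.5).

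For the filter (2.6),
$$V=\frac{2\alpha K}{sn}+O(1/n),\qquad D\le Q^2K^{-2\alpha}=\frac{\kappa_*K}{s(1-\kappa_*)n}.$$
Hence $D\le V+O(1/n)$ and $\rho_0V+(1-\rho_0)D\le\kappa_*K/n+O(1/n)$. The preceding bounds therefore hold for this filter, with extra terms of order $1/n$. ∎

*Proof of Theorem 2.2.* If $h$ has coefficients $\pm a$ on a level of size $K$ and zeros elsewhere, then $|h|=aK^{s/2}$ for all $p$ and $q$. Let $K$ be the smallest level size with $K^s\ge4nQ^2$, and set $a=QK^{-s/2}$. Apply (4.4) with random signs, Type B, $t=\rho_0/2$, $\kappa=1/2$ and $P=0$. This gives $B_n^*\ge cKa^2\ge cn^{-2\alpha/s}$.

The bound $cn^{-1/2}$ holds for the risk of any estimator. It follows from the two-point problem with $f_1=\psi_1$ and $f_2\in\{\psi_2,\ \psi_2+n^{-1/2}\psi_1\}$.

For the upper bounds we may assume $p\le2$, because the classes with $p>2$ lie in the class with $p=2$, $q=\infty$. Choose $2^J\asymp n^{1/s}$ and keep the coordinates $k\le2^J$. On each level $j\ge J$ apply soft thresholding $\eta$ at $\tau_j=[2(j-J+1)/n]^{1/2}$. Thresholds of this form are due to Delyon and Juditsky (1996).

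The map $\eta$ is odd, nondecreasing and 1-Lipschitz, and $|\eta(y)-y|\le\tau_j$. Thus, for $Z=n^{-1/2}z$,
$$|\eta(\theta+Z)-\eta(Z)-\theta|\le\min(|\theta|,2\tau_j),\qquad E\eta(Z)=0,\qquad E\eta^2(Z)\le n^{-1}e^{-(j-J+1)}.$$
Since $ps/2>1$,
$$\sum_{j\ge J}\tau_j^{2-p}2^{-j(ps/2-1)}\le C2^J/n.$$
Set $e_i:=\hat f_i-f_i$. We use $\min(|\theta|,\tau)^2\le\tau^{2-p}|\theta|^p$ for the MISE. For the bias we use $\min(|\theta|,\tau)\le\tau^{2-p}|\theta|^{p-1}$ and Hölder's inequality. The result is
$$E\|e_i\|^2+\sup_{|v|\le2Q}|\langle Ee_i,v\rangle|\le C2^J/n. \tag{4.10}$$

Define
$$v_1:=\frac{f_2}{\|f_1\|\|f_2\|}-\frac{\rho f_1}{\|f_1\|^2},$$
and define $v_2$ symmetrically. Then $|v_i|\le2Q$ and $\|v_i\|^2=(1-\rho^2)/\|f_i\|^2\le1$. As in (4.7), Taylor's formula and boundedness give
$$\big|\hat\rho-\rho-\langle e_1,v_1\rangle-\langle e_2,v_2\rangle\big|\le C(\|e_1\|^2+\|e_2\|^2).$$
The coordinates of $e_i$ are independent with variances at most $1/n$, so $\mathrm{Var}\langle e_i,v_i\rangle\le1/n$. Together with (4.10), this proves (2.7). ∎

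*Proof of Theorems 2.3 and 2.4.* We begin with (2.11). Set $b_1:=B(\hat\rho;\mathcal F^\alpha,\mathcal F^\alpha)$. By Theorem 2.2, $nb_1\ge cn^{1/s}$. Let $I$ be the level of size $K\in[Lnb_1,2Lnb_1)$, where $L$ is a large constant. Use Type B with $t=\rho_0/2$ and $a_1=QK^{-s/2}$. Note that $na_1^2\le CL^{-s}$.

First take $a_2=a_1$. Both curves are in $\mathcal F^\alpha$, and $|\rho|\le t+H_2\le\rho_0$. By (4.5), for large $L$,
$$\|\Phi_-\|_*^2\le2(Ka_1^2+b_1/t)\le\frac Kn\Big(CL^{-s}+\frac2{tL}\Big)<\frac K{80n}.$$
Now take $a_2=QK^{-\beta-1/2}$. The second curve is in $\mathcal F^\beta$, and again $|\rho|\le\rho_0$. The law of $Y_1$ has not changed, so neither has $\|\Phi_-\|_*$. By (4.6), the bias on $\mathcal F^\alpha\times\mathcal F^\beta$ exceeds $tQ^2K^{-\alpha-\beta}/4$. This proves (2.11).

Since $\mathcal F^\alpha\subset\mathcal F^\beta$, we have $b_1\le B(\hat\rho;\mathcal F^\alpha,\mathcal F^\beta)$. Substituting this in (2.11) gives the third term of (2.10) as a lower bound. Substituting $b_1\le Cn^{-1/2}$ gives the lower bound in Theorem 2.4(ii).

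The first two terms of (2.10) bound the risk of every estimator. The term $n^{-1/2}$ was obtained above. For the other one we use the standard mixture argument. Take $f_1=\psi_1$ and $g=\rho_0\psi_1+(1-\rho_0^2)^{1/2}\psi_2$, and compare $f_2=g$ with $f_2=g+h$. Here $h$ has random signs of size $a=QK^{-\beta-1/2}$ on the smallest level with $Kn^2a^4\le1$. The chi-square divergence of the mixture equals $\cosh^K(na^2)-1\le e^{1/2}-1$. The two correlations differ by at least $cK^{-2\beta}\asymp n^{-4\beta/(4\beta+1)}$. Le Cam's two-hypothesis bound gives the claim.

We turn to the upper bounds. As $p\ge2$, we have $\|f_1-P_Kf_1\|\le CK^{-\alpha}$ and $\|f_2-P_Kf_2\|\le CK^{-\beta}$.

For (2.8), define $X_0,X_1,X_2$ through its numerator and its two corrected squared norms. The first inequality of (4.7) still holds, and
$$E|X_i|\le C(n^{-1/2}+M^{1/2}/n+M^{-2\beta}).$$
The choice $M\asymp n^{2/(4\beta+1)}$ gives the stated rate.

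For (2.9), set $T_i:=\|(P_M-P_K)f_i\|^2\le CK^{-2\beta}$. Then
$$\|f_i\|^2X_i=2n^{-1/2}\langle P_Kf_i,z_i\rangle+n^{-1}\|P_Kz_i\|^2+[(\hat T_i)_+-T_i]-\|f_i-P_Mf_i\|^2,$$
$$\begin{aligned}\|f_1\|\|f_2\|X_0={}&n^{-1/2}\big(\langle P_Kf_1,z_2\rangle+\langle P_Kf_2,z_1\rangle\big)+n^{-1}\langle P_Kz_1,P_Kz_2\rangle\\&-\langle f_1-P_Kf_1,\ f_2-P_Kf_2\rangle+[(\hat T_1)_+(\hat T_2)_+]^{1/2}\langle\zeta_1,\zeta_2\rangle.\end{aligned}$$
We have $E[(\hat T_i)_+-T_i]^2\le4T_i/n+2M/n^2$ and $E\langle\zeta_1,\zeta_2\rangle^2\le n^{-2}$. Hence, apart from the terms with the factor $n^{-1/2}$, every term has expected absolute value at most $C\Delta$, where
$$\Delta:=K/n+K^{-\alpha-\beta}+M^{1/2}/n+M^{-2\beta}+K^{-\beta}n^{-1/2}.$$
By (4.7) the risk is at most $C(n^{-1/2}+\Delta)$.

The choice $K\asymp n^{1/(\alpha+\beta+1)}$, $M\asymp n^{2/(4\beta+1)}$ proves (2.10). The choice $K\asymp n^{1/2}$, $M\asymp n$, used for both $(\alpha,\alpha)$ and $(\alpha,\beta)$, completes Theorem 2.4(ii).

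In Theorem 2.4(iii) we have $\Delta=o(n^{-1/2})$, and (4.7) gives
$$n^{1/2}(\hat\rho-\rho)=\langle P_Kv_1,z_1\rangle+\langle P_Kv_2,z_2\rangle+o_P(1).$$
The limiting variance is $\|v_1\|^2+\|v_2\|^2$. It is the information bound because $(v_1,v_2)$ is the gradient of $\rho$. ∎

*Proof of Theorem 2.5.* Use Type A, with $g$ the part of $f_0$ formed by the scaling coefficients and the levels $j\le J_n$. Then $1\le G\le\|f_0\|$. By (2.12), $g+h\in\mathcal B_n$ whenever $h$ has coefficients $\pm a$ on one level $j>J_n$ of size $K$ and $a\le\lambda_n^{1/2}K^{-s/2}$.

Take the first such level and $a=\lambda_n^{1/2}K^{-s/2}/2$. Then $K\asymp(n\lambda_n)^{1/s}$ and $2^{-s}/4\le na^2\le1/4$. Inequality (4.4) with $\kappa=1/2$ bounds the bias below by $cK/n$, which is (2.13).

For (2.14), take the smallest level size $K\ge L(n\lambda_n)^{1/s}$, where $L>1$, and set
$$a_1=\lambda_n^{1/2}K^{-s/2},\qquad a_2=(Q^q-|f_0|^q)^{1/q}K^{-s/2}.$$
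Then $f_1\in\mathcal B_n$, both curves are in $\mathcal F^\alpha$, $a_1\le a_2$ and $na_1^2\le L^{-s}$.

The constant map $g/G$ has no odd part, and $\big\|\hat f_1/\|\hat f_1\|-g/G\big\|\le2\|\hat f_1-g\|/G$. Therefore
$$\|\Phi_-\|_*^2\le8G^{-2}\big(E\|\hat f_1-f_1\|^2+Ka_1^2\big)\le CK/(LnG^2).$$
For large $L$, (4.6) shows that the bias exceeds $Ka_1a_2/(4G^2)\ge c\lambda_n^{1/2}(n\lambda_n)^{-2\alpha/s}$. This is (2.14). ∎

*Proof of Corollary 3.1.* Let $e_{uv}$ be the error of the estimated correlation for the pair $(u,v)$. Integrating the indicators gives
$$\Big|N^{-2}\sum_{u,v}e_{uv}\Big|\le\int_{-1}^1|\hat A(x)-A(x)|\,dx\le N^{-2}\sum_{u,v}|e_{uv}|.$$
If all curves within each hemisphere coincide, the expectation of the left side is at least the absolute bias for one pair. The expectation of the right side is at most the maximal risk for one pair. Theorem 2.1 gives both assertions. ∎

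## 5. Conclusion

Denoising first and correlating afterwards is a constraint on an estimator, and this constraint has its own minimax theory. In the white noise model the unavoidable bias over a Besov class has the order of the minimax MISE, and for $p=2\le q$ its exact value is given by (2.3). For $p\ge2$ the recipe is rate optimal outside the region $\alpha+\beta<1$, $\alpha<3\beta$, and it is polynomially slower inside.

The exact constant is not obtained here for $p\ne2$, for $q<2$, or for unequal smoothness. Unknown noise variance and noise that is dependent across voxels, both important in fMRI, also remain to be studied.
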